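\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.3cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CAT}{\mathrm{CAT}(0)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ang}{ang}
\DeclareMathOperator{\len}{length}

\begin{document}

\title[Proximal point sequences in $\CAT$ cube complexes]{On the length and strong convergence of proximal point sequences in $\CAT$ cube complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the finite-dimensional $\CAT$ cube complexes, locally finite or not, in which the proximal point algorithm converges strongly with bounds that do not depend on the function. The only obstruction is the presence of flat sectors of arbitrarily large angle. If these angles are bounded, then for every quasiconvex function with a minimizer and all positive step sizes, the total length of the iteration is bounded in terms of the dimension, the angle bound and the initial distance to a minimizer. The bound is not explicit. If the angles are unbounded, there is no uniform rate of metastability, even for convex Lipschitz functions. The criterion does not extend to other polyhedral spaces: we construct a three-dimensional piecewise Euclidean Hadamard space with bounded sector angles in which strong convergence fails.
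\end{abstract}

\maketitle

\section{Introduction}

To minimize a function $f:X\to\R$ on a metric space, the proximal point algorithm of Martinet \cite{Mar} and Rockafellar \cite{Roc} takes step sizes $c_k>0$ and iterates
\[
x^{k+1}\in\Prox_{c_kf}(x^k):=\mathrm{argmin}_{y\in X}\left\{f(y)+\frac{1}{2c_k}d^2(x^k,y)\right\}.\tag{PPA}\label{PPA}
\]
If $X$ is a Hadamard space, $f$ is convex and lower semicontinuous (lsc) with a minimizer, and $\sum c_k=\infty$, then the iterates converge weakly by a theorem of Ba\v{c}\'ak \cite{Bac13}. G\"uler \cite{Gul} showed that they need not converge strongly, that is in the metric, even in a Hilbert space.

One way to recover strong convergence is to ask more of the function. Extending a Euclidean result of Lara \cite{Lar}, Pischke \cite{Pis} proved it in every Hadamard space for strongly quasiconvex lsc functions with a minimizer and step sizes bounded away from zero (see \cite{DP} for equilibrium problems). His argument uses no compactness. It is also uniform: the rate depends only on the modulus of strong quasiconvexity, the lower bound on the steps and a bound $b$ on the initial distance to the minimizer.

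We ask when the geometry of the space alone provides these two features, for all quasiconvex functions. The functions $\varepsilon|x|$ on the line show that there is then no uniform rate of convergence. What one can hope for is a bound on the length $\sum_k d(x^k,x^{k+1})$ in terms of $b$, or at least a uniform rate of metastability (see Section \ref{sec:ppa}).

The results of this kind that we know of rest on local compactness. Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} derive rates of metastability from a modulus of total boundedness. Length bounds come from the theory of self-contracted curves, developed in $\R^n$ by Manselli and Pucci \cite{MP} and by Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL}. Closest to our setting is the work of Ohta \cite{Oht}, who treats $\CAT$ spaces with uniformly controlled local structure, including trees of bounded degree and certain simplicial complexes. Locally compact $\CAT$ spaces with extendable geodesics are covered by Zolotov \cite{Zol} and by Lebedeva, Ohta and Zolotov \cite{LOZ}. These rectifiability theorems also apply to discontinuous curves and so cannot allow infinite branching: the leaves of an infinite star form a bounded self-contracted sequence of infinite length.

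In this paper we answer the question for $\CAT$ cube complexes of arbitrary finite dimension. This class contains the tree spaces of \cite{BHV} and the orthant spaces of \cite{MOP}, on which proximal methods are used to compute means and medians \cite{Bac14}. The answer involves one two-dimensional figure, the flat sector of angle $\theta$, which is the Euclidean cone over an interval of length $\theta$. Here $\theta$ may exceed $2\pi$. Theorem \ref{thm:main} gives the following dichotomy for an $n$-dimensional complex $X$. If the flat sectors at the vertices of $X$ have angle at most $\Theta$, then every proximal point sequence of a quasiconvex function, started within distance $b$ of a minimizer, has length at most $L(n,\Theta,b)$, regardless of the vertex degrees. If the angles are unbounded, then there is no uniform rate of metastability, and strong convergence fails in some complex all of whose finite link patterns occur in $X$.

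It is easy to see that wide sectors are an obstruction. The content of the theorem is that there is no other one in any finite dimension, and this depends on the cells being cubes. In Theorem \ref{thm:counter} we glue octants and planar wedges into a three-dimensional Hadamard space with bounded sector angles, in which \eqref{PPA} fails to converge for a convex Lipschitz function with a unique minimizer.

Our proof uses ultralimits to turn long trajectories into an endless curve circling the apex of a cone, and excludes such a curve by a Ramsey argument. That argument is modeled on the theorem of Galvin, Rival and Sands \cite{GRS} on graphs with an infinite path. We also adapt the mean width method of \cite{MP,DDDL}, with an error term as in \cite{DDD}. For the general connection between ultraproducts and uniform metastability see \cite{AI}. Unlike the proofs in \cite{Pis}, ours gives no explicit constants.

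Section \ref{sec:prelim} collects the geometric background. Section \ref{sec:curves} proves the length bound for a class of curves, and Section \ref{sec:ppa} applies it to the algorithm and contains the counterexamples.

\section{Preliminaries}\label{sec:prelim}

A Hadamard space is a complete $\CAT$ space. We write $[x,y]$ for the geodesic between two points. A function is quasiconvex if its sublevel sets are convex. We use the following standard facts \cite{Bac14,BH}.
\begin{enumerate}
\item[(H1)] If $K\neq\emptyset$ is closed and convex, then $d(\cdot,K)$ is convex and every $x$ has a unique nearest point $P_Kx\in K$. All points of $[x,P_Kx]$ have this same nearest point, and $d(P_Kx,y)\leq d(x,y)$ for $y\in K$.
\item[(H2)] If $x,y\neq z$, the derivative of $d(x,\cdot)$ at $z$ along the unit speed geodesic towards $y$ is $-\cos\angle_z(x,y)$.
\item[(H3)] If $f$ is convex and continuous, then $\Prox_f$ is single-valued and nonexpansive. With $F=f+\frac12d^2(x,\cdot)$ and $u=\Prox_f(x)$, we have $F(y)\geq F(u)+\frac12d^2(u,y)$ for all $y$.
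\end{enumerate}

Fix a nonprincipal ultrafilter $\omega$ on $\N$. The ultralimit of pointed Hadamard spaces $(X_i,o_i)$ consists of the sequences $(x_i)$ with $\sup_id(x_i,o_i)<\infty$, with distance $\lim_\omega d(x_i,y_i)$ and with sequences at distance zero identified. It is a Hadamard space, and ultralimits of convex subsets are closed and convex. The ultralimit of a constant sequence is the ultrapower $X^\omega\supseteq X$.

Let the Hadamard space $Y$ be a Euclidean cone with apex $0$, and write $|x|=d(0,x)$. Then
\begin{equation}\label{eq:cos}
d^2(x,y)=|x|^2+|y|^2-2|x||y|\cos\angle(x,y),
\end{equation}
where $\angle$ is the angle at $0$. The triangle $0,x,y$ is flat if $\angle(x,y)<\pi$. A \emph{subcone} is a subset invariant under scaling. A \emph{sector of angle $\theta$} in $Y$ is a path $\sigma$ from $[0,\theta]$ to the unit sphere of $Y$ with
\[
\angle(\sigma(s),\sigma(t))=\min\{|s-t|,\pi\}\quad\text{for all }s,t.
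\]
Equivalently, $(r,s)\mapsto r\sigma(s)$ is an isometric embedding of the Euclidean cone over $[0,\theta]$. Sectors of infinite angle are defined in the same way on $[0,\infty)$. We write $\ang Y$ for the supremum of the angles of the sectors in $Y$.

\begin{lemma}\label{lem:product}
For Euclidean cones as above, $\ang(Y_1\times Y_2)\leq\max\{2\pi,\ang Y_1,\ang Y_2\}$.
\end{lemma}
\begin{proof}
Let $\sigma=(\sigma_1,\sigma_2)$ be a sector of angle $\theta\geq2\pi$. If $|s-t|\geq\pi$, then $0$ is the midpoint of $\sigma(s)$ and $\sigma(t)$, so $|\sigma_j(s)|=|\sigma_j(t)|$. Every $s$ is at distance at least $\pi$ from $0$ or from $\theta$, so $|\sigma_j|$ is a constant $a_j$. Choose $j$ with $a_j>0$. For $|s-t|<\pi$, the midpoint of $\sigma(s)$ and $\sigma(t)$ is $\cos(\frac{s-t}{2})\sigma(\frac{s+t}{2})$. Hence in both cases the midpoint of $\sigma_j(s)$ and $\sigma_j(t)$ has norm $a_j\cos(\frac12\min\{|s-t|,\pi\})$. This says that $\sigma_j/a_j$ is a sector of angle $\theta$.
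\end{proof}

Let $G$ be a simple graph on an arbitrary vertex set $V$ whose cliques have at most $m$ vertices. Its \emph{orthant space} $O(G)$ is the set of all $x\in[0,\infty)^V$ whose support is a clique, with the length metric induced by the Euclidean orthants. It is a Euclidean cone, and it is a Hadamard space by Gromov's flag condition \cite{BH,MOP}. We write $G[U]$ for the subgraph induced on $U$ and $N(v)$ for the set of neighbors of $v$.

\begin{lemma}[folklore]\label{lem:orthant}
\leavevmode
\begin{enumerate}[(a)]
\item For $U\subseteq V$, the space $O(G[U])$ is an isometrically embedded closed convex subcone of $O(G)$. Each coordinate $x\mapsto x_v$ is convex and $1$-Lipschitz.
\item All points whose support forms a clique together with $v$, and in particular all points with $x_v>0$, lie in the convex subcone $[0,\infty)\times O(G[N(v)])$.
\item If $x$ has $l$ nonzero coordinates, a small ball about $x$ is isometric to a ball about the origin of $\R^l\times O(G')$, where $G'$ is an induced subgraph whose cliques have at most $m-l$ vertices.
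\item If the cliques of the graphs $G_i$ have at most $m$ vertices, the ultralimit of the spaces $(O(G_i),0)$ is $O(G)$, where $G$ is the ultraproduct of the $G_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Setting the coordinates outside $U$ to zero is a $1$-Lipschitz retraction, and $x_v$ is the distance from $x$ to $O(G[V\setminus\{v\}])$. This gives (a) and (b), and (c) follows by applying (b) to each vertex of $\supp x$ in turn.

For (d), take a bounded sequence $(x_i)$ and list the supports as $v_i^1,\dots,v_i^l$, where $l$ is constant for $\omega$-almost all $i$. Send $(x_i)$ to the point with coordinate $\lim_\omega(x_i)_{v_i^a}$ at the vertex $(v_i^a)_i$ of $G$. This map is onto. For two sequences, the labelled graph induced on the union of the supports is the same for $\omega$-almost all $i$. By (a), all distances can then be computed in one finite orthant space, so the map is an isometry.
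\end{proof}

From now on we fix a real number $\Theta\geq1$. Let $\mathcal G_m$ be the class of graphs $G$ whose cliques have at most $m$ vertices and which satisfy $\ang O(G)\leq\Theta$. Let $\mathcal O_{k,m}$ be the class of spaces $\R^k\times O(G)$ with $G\in\mathcal G_m$.

\begin{lemma}\label{lem:closed}
The value $\ang O(G)$ is the supremum of $\ang O(G[U])$ over all finite $U$. The class $\mathcal G_m$ is closed under induced subgraphs and ultraproducts.
\end{lemma}
\begin{proof}
A sector of finite angle is the radial projection of finitely many geodesic segments. By Lemma \ref{lem:orthant}(a), it involves only finitely many vertices. Finally, every finite induced subgraph of an ultraproduct is an induced subgraph of $\omega$-almost all factors.
\end{proof}

Now let $X$ be a $\CAT$ cube complex of dimension at most $n$, built from unit cubes and equipped with its piecewise Euclidean metric. It is a Hadamard space \cite{BH}. The \emph{link graph} $G_o$ of a vertex $o$ has the edges at $o$ as its vertices, two of them being adjacent if they span a square. The union of the cubes containing $o$ is convex in $X$, and it is isometric to the convex subset
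\[
\mathrm{St}(G_o):=\{x\in O(G_o)\mid x_v\leq1\text{ for all }v\}
\]
of $O(G_o)$. We define the \emph{sector angle} of $X$ by
\[
\Theta(X):=\sup_o\ang O(G_o).
\]
By Lemmas \ref{lem:product} and \ref{lem:orthant}(c), it is finite exactly when the sectors in all tangent cones of $X$ have bounded angle.

\section{Descent curves in cube complexes}\label{sec:curves}

We begin with the combinatorial consequence of bounded sector angles. A vertex $v$ is \emph{compatible} with a point $z\in O(G)$ if $\{v\}\cup\supp z$ is a clique. A \emph{chain} with $q$ steps is a sequence $z_0,\dots,z_q$ of nonzero points such that each $\supp z_i\cup\supp z_{i+1}$ is a clique. The polygonal path through a chain avoids $0$.

\begin{lemma}\label{lem:chain}
Let $G\in\mathcal G_m$, let $P$ be a finite polygonal path from $x$ to $y$ in $O(G)\setminus\{0\}$, and let $H$ be the smallest closed convex subcone containing $P$. Then $H$ contains a chain from $x$ to $y$ with at most $q:=(4m+1)\lceil\Theta\rceil$ steps.
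\end{lemma}
\begin{proof}
By Lemma \ref{lem:orthant}(a), $H$ involves only finitely many vertices, so its unit sphere $S$ is compact. Equip $S$ with the metric $\angle$. Two points of $S$ at angle $\alpha<\pi$ are joined in $S$ by a path of length $\alpha$, namely the radial projection of the segment between them. In particular, $P$ projects to a rectifiable path in $S$, and there is a shortest unit speed path $\sigma$ in $S$ from $x/|x|$ to $y/|y|$. If $\angle(\sigma(s),\sigma(t))<\min\{|s-t|,\pi\}$ for some $s,t$, we could shorten $\sigma$. So $\sigma$ is a sector, and its length is at most $\Theta$.

Cut $\sigma$ into $\lceil\Theta\rceil$ pieces of length at most $1$ and replace each by the segment between its ends, which avoids $0$. On such a segment at most $2m$ coordinates are nonzero. Each is convex and nonnegative, so its zero set is an interval or empty. The segment therefore splits into at most $4m+1$ parts, on the interior of each of which the support is constant. The subdivision points form a chain, and we rescale its ends to $x$ and $y$.
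\end{proof}

\begin{lemma}\label{lem:ramsey}
Let $G\in\mathcal G_m$ and let $K_0\supseteq K_1\supseteq\cdots$ be closed convex subcones of $O(G)$. Let $y_i\in K_i$ satisfy $0\notin[y_i,y_{i+1}]$ for all $i$. Then some vertex in $\bigcup_s\supp y_s$ is compatible with a nonzero point of every $K_i$.
\end{lemma}
\begin{proof}
Suppose not. For $i<j$, apply Lemma \ref{lem:chain} to the path through $y_i,\dots,y_j$. This gives a chain $Z_{ij}\subseteq K_i$ from $y_i$ to $y_j$ with at most $q$ steps. The union $V_{ij}$ of its supports lies in $\bigcup_s\supp y_s$ by Lemma \ref{lem:orthant}(a). List $V_{ij}$, with repetitions if necessary, as $v_{ij}^1,\dots,v_{ij}^{m(q+1)}$. Color each quadruple $i<j<i'<j'$ by the set
\[
\{(a,a')\mid v_{ij}^a\text{ and }v_{i'j'}^{a'}\text{ are equal or adjacent}\}.
\]
By Ramsey's theorem, there is an infinite set $I\subseteq\N$ whose quadruples all have the same color.

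Fix $i_0<i_1$ in $I$. Since $V_{i_0i_1}$ is finite, our assumption gives $t>i_1$ such that no vertex of $V_{i_0i_1}$ is compatible with a nonzero point of $K_t$. Put $D=q+3$, choose $j_0<\dots<j_D$ in $I$ with $j_0\geq t$, and write $W_p=V_{j_pj_{p+1}}$ for $0\leq p<D$. The chains $Z_{j_pj_{p+1}}$ together give a polygonal path from $y_{j_0}$ to $y_{j_D}$ which avoids $0$. Let $H\subseteq K_t$ be the smallest closed convex subcone containing it. All points of $H$ are supported in $W=\bigcup_pW_p$. For $w\in W$ and $z\in H\setminus\{0\}$, put
\[
\iota(w)=\max\{p\mid w\in W_p\},\qquad\iota(z)=\min\{\iota(u)\mid u\in\supp z\}.
\]
We claim that
\begin{equation}\label{eq:index}
\text{if $w\in W_p$ is compatible with $z\in H\setminus\{0\}$, then $p\geq\iota(z)-1$.}
\end{equation}
Otherwise, write $w=v^a_{j_pj_{p+1}}$. Each $u\in\supp z$ lies in some $W_{p'}$ with $p'\geq p+2$ and is equal or adjacent to $w$. The quadruples $(j_p,j_{p+1},j_{p'},j_{p'+1})$ and $(i_0,i_1,j_{p'},j_{p'+1})$ have the same color, so $u$ is also equal or adjacent to $v^a_{i_0i_1}$. Thus $v^a_{i_0i_1}$ is compatible with $z\in K_t$, against the choice of $t$.

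By \eqref{eq:index}, the value of $\iota$ drops by at most one in each step of a chain in $H$. We have $\iota(y_{j_D})=D-1$. Applying \eqref{eq:index} to a vertex of $\supp y_{j_0}\subseteq W_0$ gives $\iota(y_{j_0})\leq1$. So every chain in $H$ from $y_{j_D}$ to $y_{j_0}$ has at least $D-2>q$ steps, which contradicts Lemma \ref{lem:chain}.
\end{proof}

A \emph{descent curve} in a Hadamard space is a continuous curve $\gamma$ for which there are closed convex sets $K_t\ni\gamma(t)$, decreasing in $t$, with
\begin{equation}\label{eq:descent}
d(\gamma(t),y)\leq d(\gamma(s),y)\quad\text{for all }s\leq t\text{ and }y\in K_t.
\end{equation}
For the Euclidean theory of such curves see \cite{LMV}. Taking $y=\gamma(u)$ with $u\geq t$ shows that $\gamma$ is self-contracted:
\begin{equation}\label{eq:sc}
d(\gamma(t),\gamma(u))\leq d(\gamma(s),\gamma(u))\quad\text{for }s\leq t\leq u.
\end{equation}
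Descent curves are preserved by restriction, by scaling the space, and by monotone reparametrization. A curve in a closed convex subset is a descent curve in the subset if and only if it is one in the whole space. We call $d(\gamma(a),\gamma(b))$ the \emph{chord} of a curve on $[a,b]$. Our first aim is the following statement.
\begin{enumerate}
\item[$(\mathrm A_m)$] For every $k$ there is $C=C(k,m,\Theta)$ such that every descent curve on a compact interval, in any space of $\mathcal O_{k,m}$, has length at most $C$ times its chord.
\end{enumerate}

Given $\kappa>0$, a \emph{wandering curve} consists of a $1$-Lipschitz descent curve $\gamma$ on $[0,\infty)$ with
\begin{equation}\label{eq:kappa}
d(\gamma(t),\gamma(t+1))\geq\kappa\quad\text{for all }t,
\end{equation}
its sets $K_t$, and a point $z\in\bigcap_tK_t$ called the \emph{anchor}. The distance $d(\gamma(t),z)$ is nonincreasing. Its limit, the \emph{radius}, is at least $\kappa/2$. The value of $\kappa$ is fixed within each argument below.

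Conditions \eqref{eq:descent} and \eqref{eq:kappa} pass to ultralimits of curves and their sets. This gives four constructions.
\begin{enumerate}
\item[(U1)] Let $\gamma_i$ be unit speed descent curves on $[0,T_i]$ with $T_i\to\infty$, with bounded diameters, and satisfying \eqref{eq:kappa} where it is defined. Their ultralimit is a wandering curve with anchor $\lim_\omega\gamma_i(T_i)$.
\item[(U2)] Let $\gamma$ be a $1$-Lipschitz descent curve on $[0,\infty)$ satisfying \eqref{eq:kappa}, and let $y_i\in K_i$ be a bounded sequence. Then $\gamma$ is a wandering curve in $X^\omega$, with sets $K_t^\omega$ and anchor $\lim_\omega y_i$.
\item[(U3)] The \emph{shift limit} of a wandering curve is the ultralimit of its shifts $\gamma(\cdot+i)$, with sets $K_{\cdot+i}$. It is a wandering curve in $X^\omega$ with the same anchor and radius, and its distance from the anchor is constant.
\item[(U4)] A nonempty class of wandering curves which is closed under shifts and ultralimits has a member of least radius whose distance from its anchor is constant. Indeed, take members with radii $r_i$ tending to the infimum, shift them so that $d(\gamma_i(0),z_i)\leq r_i+2^{-i}$, and form the ultralimit.
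\end{enumerate}
Ultralimits of wandering curves are always based at the anchors, and are only formed when $d(\gamma_i(0),z_i)$ is bounded. The next lemma moves the anchor towards the curve.

\begin{lemma}\label{lem:anchor}
Assume $(\mathrm A_m)$. Consider a wandering curve with radius $r$ and anchor $z$, where some ball about $z$ is isometric, center to center, to a ball about the origin of a space in $\mathcal O_{k,m}$. Let $\gamma$, with sets $K_t$, be its shift limit. For small $\varepsilon\in(0,r)$, let $\xi(t)$ be the point of $[z,\gamma(t)]$ at distance $\varepsilon$ from $z$. Then $\xi(t)$ converges to a point $z'\in\bigcap_tK_t$ as $t\to\infty$. With the anchor $z'$, the curve $\gamma$ has radius $r-\varepsilon$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:orthant}(d) and \ref{lem:closed}, the closed ball $B$ of radius $\varepsilon$ about $z$ in the ultrapower is again a ball about the origin of a space in $\mathcal O_{k,m}$. The curve $\xi$ is continuous, and $\xi(t)\in K_t\cap B$.

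Let $s\leq t$ and $y\in K_t\cap B$ with $y\neq z$. On $[z,y]\subseteq K_t$ we have $d(\gamma(t),\cdot)\leq d(\gamma(s),\cdot)$, with equality at $z$. So (H2) gives $\angle_z(\gamma(t),y)\leq\angle_z(\gamma(s),y)$, and \eqref{eq:cos} gives $d(\xi(t),y)\leq d(\xi(s),y)$. Hence $\xi$ is a descent curve in $B$. By $(\mathrm A_m)$ its length is at most $2\varepsilon C$, so it converges. The remaining claims follow since the $K_t$ are closed and $d(\gamma(t),\xi(t))=r-\varepsilon$.
\end{proof}

For a curve $\gamma(t)=(e(t),x(t))$ in $\R^k\times O(G)$, we write $\rho(t)=|x(t)|$ for its distance from the \emph{axis} $\R^k\times\{0\}$. Chords that are long compared with $\rho$ can be summed by a Euclidean argument.

\begin{lemma}\label{lem:width}
Put $M=16(k+2)$. There is $C_0=C_0(k)$ with the following property. Let $\gamma:[a,b]\to\R^k\times O(G)$ be a descent curve, and let $[s_i,t_i]$ be nonoverlapping subintervals with $d(\gamma(s_i),\gamma(t_i))\geq M\rho(s_i)$. Then
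\[
\sum_id(\gamma(s_i),\gamma(t_i))\leq C_0\,d(\gamma(a),\gamma(b)).
\]
\end{lemma}
\begin{proof}
The curve $\phi(t)=(e(t),\rho(t))$ in $\R^{k+1}$ satisfies
\[
|\phi(s)-\phi(u)|\leq d(\gamma(s),\gamma(u))\leq|\phi(s)-\phi(u)|+2\rho(s).
\]
Let $[s,t]$ be one of the intervals, with chord $D>0$. Write $\rho=\rho(s)\leq D/M$ and $p_u=\phi(u)-\phi(s)$ for $u\geq t$. By \eqref{eq:sc} and the triangle inequality, $d(\gamma(s),\gamma(u))\geq D/2$. Hence $|p_u|\geq D/4\geq2\rho$. For $t\leq u\leq u'$, \eqref{eq:sc} also gives $|p_u-p_{u'}|\leq|p_{u'}|+2\rho$. Squaring yields
\[
2\langle p_u,p_{u'}\rangle\geq|p_u|^2-4\rho^2-4\rho|p_{u'}|\geq-4\rho|p_{u'}|.
\]
So the unit vectors $p_u/|p_u|$ have pairwise inner products at least $-8/M$. By Carath\'eodory's theorem, each point of their convex hull has squared norm at least $\frac1{k+2}-\frac8M=\beta^2$, where $\beta=(2k+4)^{-1/2}$. The direction $w_0$ of the point of least norm therefore satisfies $\langle w_0,p_u\rangle\geq\beta|p_u|$ for all $u\geq t$.

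Fix a finite $\beta/2$-net $\Omega$ of the unit sphere of $\R^{k+1}$. For $w\in\Omega$, the function $h_w(\tau)=\min_{u\geq\tau}\langle w,\phi(u)\rangle$ is nondecreasing, and its total increase is at most $d(\gamma(a),\gamma(b))$ by \eqref{eq:sc}. If $|w-w_0|\leq\beta/2$, then $h_w(t)-h_w(s)\geq\beta D/8$. Summing over the intervals proves the claim with $C_0=8|\Omega|/\beta$.
\end{proof}

\begin{proposition}\label{prop:cone}
The statement $(\mathrm A_m)$ holds for every $m$.
\end{proposition}
\begin{proof}
For $m=0$ we have $\rho\equiv0$, and Lemma \ref{lem:width} applies to every partition. Let $m\geq1$ and assume $(\mathrm A_{m-1})$. This has two consequences for the spaces in $\mathcal O_{k,m}$. First, by Lemma \ref{lem:orthant}(c), Lemma \ref{lem:anchor} applies to every anchor off the axis. Second, with $C'=C(k+1,m-1,\Theta)$, every descent curve satisfies
\begin{equation}\label{eq:local}
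d(\gamma(s),\gamma(t))<\rho(t)/\sqrt m\quad\Longrightarrow\quad\len\gamma|_{[s,t]}\leq C'd(\gamma(s),\gamma(t)).
\end{equation}
Indeed, some coordinate of $x(t)$ is at least $\rho(t)/\sqrt m$. By \eqref{eq:sc}, it is positive on all of $[s,t]$. By Lemma \ref{lem:orthant}(b), the arc then lies in a convex subset of a space in $\mathcal O_{k+1,m-1}$.

\medskip\noindent
\emph{Step 1. For no $\kappa>0$ and $B\geq1$ does a space in $\mathcal O_{k,m}$ contain a wandering curve with $1\leq\rho\leq B$.}

Suppose there is one. By Lemmas \ref{lem:orthant}(d) and \ref{lem:closed}, the constructions (U2)--(U4) preserve the class of spaces, and they preserve the bounds on $\rho$.

We first remove the Euclidean factor. By (U2) with $y_i=\gamma(i)$, we may take the anchor off the axis. Pass to the shift limit and apply Lemma \ref{lem:anchor}. If $e_z$ is the Euclidean component of the anchor, that of $\xi(t)$ is $e_z+\frac\varepsilon r(e(t)-e_z)$. So $e(t)$ converges, and after another shift limit it is constant. The curve now lies in a convex slice $\{e\}\times O(G)$. We intersect its sets with this slice and obtain a new anchor from (U2). Thus we may assume $k=0$.

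By (U4), among the wandering curves with $1\leq\rho\leq B$ in spaces of $\mathcal O_{0,m}$ there is one of least radius $r$, at constant distance from its anchor. By Lemma \ref{lem:anchor}, this anchor must be $0$. So $|\gamma(t)|=r\geq1$ and $0\in K_t$ for all $t$. Replace $K_t$ by the closure of $\bigcup_{\lambda>0}\lambda K_t$. This is a convex subcone, since the union is increasing. By \eqref{eq:cos}, condition \eqref{eq:descent} only depends on the direction of $y$ and hence remains true.

Since $d(\gamma(i),\gamma(i+1))\leq1<2r$, Lemma \ref{lem:ramsey} applies to the points $\gamma(i)$. It gives a point $x=\gamma(s)$, a vertex $v\in\supp x$, and nonzero points $z_i\in K_i$ with which $v$ is compatible. Normalize them so that $|z_i|=r$. In the product of Lemma \ref{lem:orthant}(b), write $x=(x_v,x')$ and $z_i=(a_i,z_i')$. Then
\[
d^2(x,z_i)\leq(x_v-a_i)^2+(|x'|+|z_i'|)^2\leq2r^2+2r|x'|<4r^2.
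\]
So with the anchor $\lim_\omega z_i$ from (U2), the curve has radius less than $2r$.

Now consider all wandering curves in spaces of $\mathcal O_{0,m}$ whose sets are subcones and which lie, together with their anchor, on the sphere of radius $r$ about $0$. By (U4) there is one of least radius, and this radius lies strictly between $0$ and $2r$. Its shift limit $\gamma$ makes a constant angle $\alpha\in(0,\pi)$ with the anchor $z\neq0$. Apply Lemma \ref{lem:anchor}. The flat triangles $0,z,\gamma(t)$ are all congruent, so $|\xi(t)|$ is a positive constant and $\angle(\xi(t),\gamma(t))$ is a constant $\alpha'<\alpha$. Hence $\angle(z',\gamma(t))\to\alpha'$, and the anchor $rz'/|z'|$ gives a smaller radius in the same class. This contradiction completes Step 1.

\medskip\noindent
\emph{Step 2. For each $B\geq1$ there is $\Lambda(B)$ such that every descent curve in a space of $\mathcal O_{k,m}$, with diameter at most $B$ and $1\leq\rho\leq B$, has length at most $\Lambda(B)$.}

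By \eqref{eq:local} and uniform continuity, such curves are rectifiable on compact intervals. Parametrized by arc length, they satisfy \eqref{eq:kappa} with $\kappa=\min\{1/\sqrt m,1/C'\}$. We translate them so that $e(0)=0$. If their lengths were unbounded, (U1) would contradict Step 1.

\medskip\noindent
\emph{Step 3. Summation over the scales.}

Let $\gamma$ be a descent curve on $[a,b]$ with chord $D$. By \eqref{eq:local} we may assume $\rho(b)\leq\sqrt mD$, so that $\rho(a)\leq(\sqrt m+1)D$. Fix $\delta>0$ and put $\tilde\rho=\max\{\rho,\delta\}$. Define $a=t_0<t_1<\cdots$ and $r_i=\tilde\rho(t_i)$ by letting $t_{i+1}$ be the first time $t>t_i$ with
\[
d(\gamma(t_i),\gamma(t))=Mr_i\quad\text{or}\quad\tilde\rho(t)=r_i/2\quad\text{or}\quad t=b.
\]
Call the step \emph{long} in the first case. Every step but the last has chord at least $\delta/2$, so the process ends with some $t_J=b$. A long step has $r_{i+1}\leq(M+1)r_i$, and every other step but the last has $r_{i+1}=r_i/2$. By Lemma \ref{lem:width}, the sum of $Mr_i$ over the long steps is at most $C_0D$. Therefore $S=\sum_{i<J}r_i$ satisfies $S\leq r_0+2C_0D+S/2$, that is,
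\[
S\leq2r_0+4C_0D.
\]

The $i$-th arc has diameter at most $2Mr_i$. If $r_i>2\delta$, then $r_i/2\leq\rho\leq(M+1)r_i$ on it. Step 2, applied after scaling by $2/r_i$, then bounds its length by $\Lambda(4M)r_i$.

Take any partition of $[a,b]$ with $p$ points and refine it by the $t_i$. An arc with $r_i\leq2\delta$ that has $p_i$ of these points in its interior contributes at most $2Mr_i+4Mp_i\delta$ to the inscribed polygon. So the polygon has length at most
\[
\max\{\Lambda(4M),2M\}\,S+4Mp\delta.
\]
As $\delta\to0$ we have $r_0\to\rho(a)\leq(\sqrt m+1)D$. This gives a bound $CD$ which does not depend on the partition.
\end{proof}

\begin{proposition}\label{prop:global}
For all $n$ and $R$ there is $L_0(n,\Theta,R)<\infty$ with the following property. If $X$ is a $\CAT$ cube complex of dimension at most $n$ with $\Theta(X)\leq\Theta$, then every descent curve in $X$ with chord at most $R$ has length at most $L_0(n,\Theta,R)$.
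\end{proposition}
\begin{proof}
Let $\mathcal X$ be the class of Hadamard spaces in which every closed ball of radius $1/4$ is isometric, center to center, to a ball $\overline B(x,1/4)\subseteq O(G)$ with $G\in\mathcal G_n$ and $|x|\leq\sqrt n$. It contains the complexes in question, since each of their points lies in some $\mathrm{St}(G_o)$ with all coordinates at most $1/2$. It is closed under ultralimits by Lemmas \ref{lem:orthant}(d) and \ref{lem:closed}.

By \eqref{eq:sc} and Proposition \ref{prop:cone}, a descent curve with chord at most $1/4$ in a space of $\mathcal X$ has length at most $C=C(0,n,\Theta)$ times its chord. So descent curves are rectifiable on compact intervals, and in unit speed they satisfy \eqref{eq:kappa} with $\kappa=\min\{1/4,1/C\}$. If the claim failed, (U1) and (U4) would give a wandering curve of least radius among all those in spaces of $\mathcal X$. But by Lemma \ref{lem:orthant}(c) and Proposition \ref{prop:cone}, Lemma \ref{lem:anchor} applies to every anchor and decreases the radius.
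\end{proof}

\section{The proximal point algorithm in cube complexes}\label{sec:ppa}

Two lemmas connect the algorithm to the geometry. The first interpolates its iterates by a descent curve; compare \cite{DDDL,Oht} for the corresponding statements on self-contractedness. It applies to any sequence satisfying \eqref{PPA}. Such sequences exist from every starting point if $f$ is quasiconvex, lsc and bounded below \cite{Pis}.

\begin{lemma}\label{lem:interpolate}
Let $f$ be quasiconvex on a Hadamard space and let $(x^k)$ satisfy \eqref{PPA}. Then the polygonal path through $x^0,x^1,\dots$ is a descent curve, and $d(x^k,x^*)\leq d(x^0,x^*)$ for every minimizer $x^*$ of $f$.
\end{lemma}
\begin{proof}
Let $S_k$ be the closure of $\{y\mid f(y)\leq f(x^k)\}$. These sets are convex and decreasing, and they contain all minimizers. If $f(y)\leq f(x^{k+1})$, then \eqref{PPA} gives $d(x^k,y)\geq\delta_k:=d(x^k,x^{k+1})$. So $x^{k+1}=P_{S_{k+1}}x^k$, and the second claim follows from (H1).

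Let $\gamma$ run through $[x^k,x^{k+1}]$ at constant speed during $[k,k+1]$, and put
\[
K_{k+\lambda}=\{y\in S_k\mid d(y,S_{k+1})\leq(1-\lambda)\delta_k\}\quad\text{for }0\leq\lambda<1.
\]
These sets are closed, convex and decreasing, and $\gamma(t)\in K_t$. For $k\leq s\leq t\leq k+1$ we have $d(\gamma(s),S_{k+1})=(k+1-s)\delta_k$. So every point of $K_t$ is at distance at least $(t-s)\delta_k$ from $\gamma(s)$, which means $\gamma(t)=P_{K_t}\gamma(s)$. Now (H1) gives \eqref{eq:descent} on each interval $[k,k+1]$, and hence in general.
\end{proof}

Conversely, successive projections onto nested convex sets can be imitated by the algorithm for a single convex function.

\begin{lemma}\label{lem:simulate}
There are reals $\varepsilon_j>0$ with $\sum_{j\geq1}\varepsilon_j\leq1$ and integers $0=T_0<T_1<\cdots$ with the following property. Let $K_1\supseteq K_2\supseteq\cdots$ be finitely or infinitely many closed convex sets in a Hadamard space, with a common point $z$. Let $d(p_0,z)\leq1$ and $p_j=P_{K_j}p_{j-1}$. Then
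\[
f=\sum_j\varepsilon_j\,d(\cdot,K_j)
\]
is convex and $1$-Lipschitz with $\mathrm{argmin}f=\bigcap_jK_j$, and the sequence \eqref{PPA} with $c_k=1$ and $x^0=p_0$ satisfies $d(x^{T_j},p_j)\leq1/8$ whenever $p_j$ is defined.
\end{lemma}
\begin{proof}
Put $\varepsilon_1=1/2$, $\varepsilon_{j+1}=2^{-j-4}\varepsilon_j$ and $T_j=T_{j-1}+1/\varepsilon_j$. Only the last claim needs proof. Let $f_j$ be the sum of the first $j$ terms of $f$, so that $f-f_j$ is $2\varepsilon_{j+1}$-Lipschitz. For $u=\Prox_f(x)$ and $u'=\Prox_{f_j}(x)$, adding the two inequalities from (H3) gives $d^2(u,u')\leq2\varepsilon_{j+1}d(u,u')$. Thus $d(u,u')\leq2\varepsilon_{j+1}$.

The proximal map of $\varepsilon_jd(\cdot,K_j)$ moves a point $x$ towards $P_{K_j}x$ by the distance $\min\{\varepsilon_j,d(x,K_j)\}$. On $[p_{j-1},p_j]$ it agrees with $\Prox_{f_j}$, since $f_{j-1}\geq0$ vanishes on this segment. As $d(p_{j-1},p_j)\leq d(p_{j-1},z)\leq1$, it takes $p_{j-1}$ to $p_j$ in $1/\varepsilon_j$ iterations. By nonexpansiveness,
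\[
d(x^{T_j},p_j)\leq d(x^{T_{j-1}},p_{j-1})+2\varepsilon_{j+1}/\varepsilon_j=d(x^{T_{j-1}},p_{j-1})+2^{-j-3}.
\]
Summing over $j$ finishes the proof.
\end{proof}

A \emph{rate of metastability} for a sequence $(x^k)$ is a function $\Phi$ such that for all $\varepsilon>0$ and $g:\N\to\N$,
\[
\exists N\leq\Phi(\varepsilon,g)\ \forall i,j\in[N,N+g(N)]\ \left(d(x^i,x^j)\leq\varepsilon\right).
\]
We say that a $\CAT$ cube complex $Y$ is \emph{locally modeled on} $X$ if every finite induced subgraph of a link graph of $Y$ is isomorphic to an induced subgraph of a link graph of $X$. We can now state our main result.

\begin{theorem}\label{thm:main}
For a $\CAT$ cube complex $X$ of finite dimension $n$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Theta(X)<\infty$.
\item For every $b>0$ there is $L<\infty$ such that
\[
\sum_{k=0}^\infty d(x^k,x^{k+1})\leq L
\]
whenever $f:X\to\R$ is quasiconvex, $(x^k)$ satisfies \eqref{PPA} with arbitrary $c_k>0$, and $f$ has a minimizer within distance $b$ of $x^0$.
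\item There is a common rate of metastability for all sequences \eqref{PPA} with $c_k=1$ for which $f:X\to\R$ is convex and $1$-Lipschitz and has a minimizer within distance $1$ of $x^0$.
\item In every $\CAT$ cube complex locally modeled on $X$, the sequence \eqref{PPA} with $c_k=1$ converges strongly, from every starting point, for every convex Lipschitz function with a minimizer.
\end{enumerate}
If $\Theta(X)\leq\Theta$, then $L$ can be chosen to depend only on $n$, $\Theta$ and $b$. In particular, all sequences in (ii) then converge strongly.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). By Lemma \ref{lem:interpolate}, the path through $x^0,\dots,x^k$ is a descent curve with chord at most $2b$. By Proposition \ref{prop:global} we may take $L=L_0(n,\Theta,2b)$.

(ii)$\Rightarrow$(iii). Take $L>0$ for $b=1$, and put $N_0=0$ and $N_{l+1}=N_l+g(N_l)$. On one of the first $\lceil L/\varepsilon\rceil$ intervals $[N_l,N_{l+1}]$, the sequence has length at most $\varepsilon$. So $\Phi(\varepsilon,g)=N_{\lceil L/\varepsilon\rceil}$ is a common rate.

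(i)$\Rightarrow$(iv). A complex $Y$ locally modeled on $X$ has dimension at most $n$, and $\Theta(Y)\leq\Theta(X)$ by Lemma \ref{lem:closed}. So (ii) holds in $Y$.

It remains to show that (iii) and (iv) fail if $\Theta(X)=\infty$. We use slowly rotating projections, a device familiar from Hundal's example \cite{Hun}. Put $\theta_j=\sum_{l=1}^j\frac1{l+1}$. Given a sector $\sigma$ of angle $\theta\leq\infty$ at a vertex, the sets
\[
K_j=\{r\sigma(s)\mid0\leq r\leq1,\ s\geq\theta_j\},\qquad\theta_j\leq\theta,
\]
lie in the cubes at that vertex and are closed and convex. Starting from $p_0=\sigma(0)$, the successive projections are $p_j=r_j\sigma(\theta_j)$, where $r_j=\prod_{l=1}^j\cos\frac1{l+1}\geq\frac12$. So the sequence of Lemma \ref{lem:simulate} satisfies
\begin{equation}\label{eq:far}
d(x^{T_j},x^{T_{j'}})\geq3/4\quad\text{whenever }\theta_j+\pi\leq\theta_{j'}\leq\theta.
\end{equation}

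For $N\in\N$, choose $j$ with $T_j\geq N$ and $j'$ with $\theta_{j'}\geq\theta_j+\pi$, and put $g(N)=T_{j'}$. This function does not depend on the sector. Given any bound $\Phi$, take $\theta$ so large that \eqref{eq:far} applies to the pairs chosen for all $N\leq\Phi$. Then no $N\leq\Phi$ works for $\varepsilon=1/2$ and $g$. So (iii) fails.

Finally, take link graphs $G_i$ of $X$ such that $O(G_i)$ has a sector of angle $i$, and let $G$ be their ultraproduct. By Lemma \ref{lem:orthant}(d), $O(G)$ has a sector of infinite angle. The convex subset $Y=\mathrm{St}(G)$ is a $\CAT$ cube complex. Its vertices are the indicator vectors of cliques, and the link graph at such a vertex is the subgraph of $G$ induced by the clique and its common neighbors. So $Y$ is locally modeled on $X$, and \eqref{eq:far} with $\theta=\infty$ shows that (iv) fails.
\end{proof}

The proof of Lemma \ref{lem:ramsey} uses that a geodesic in an orthant space only involves vertices which occur in its endpoints. Without the cubical structure, even the qualitative conclusion of the theorem is false.

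\begin{theorem}\label{thm:counter}
There is a three-dimensional Hadamard space $Z$, glued from Euclidean octants and planar wedges of angle $3\pi/4$, with the following two properties. All sectors in all tangent cones of $Z$ have angle at most $7\pi$. For some convex $1$-Lipschitz function on $Z$ with a unique minimizer and some starting point, the sequence \eqref{PPA} with $c_k=1$ does not converge strongly.
\end{theorem}
\begin{proof}
Take a ray with vertices $a_0,a_1,\dots$ and edges of length $\pi/2$, and let $v_j$ be the midpoint of $[a_{j-1},a_j]$. Join $v_i$ and $v_j$ by a \emph{bridge} of length $3\pi/4$ whenever $|i-j|\geq3$. A cycle with one, two, or at least three bridges has length at least $9\pi/4$, $2\pi$, or $9\pi/4$, respectively. So this metric graph $\Gamma$ is $\mathrm{CAT}(1)$.

To each $[a_{j-1},a_j]$, glue one side of a spherical triangle $\Delta_j$ with all sides of length $\pi/2$. The resulting complex $\Sigma$ is $\mathrm{CAT}(1)$ by Reshetnyak's gluing theorem, and it is complete since it has finitely many shapes. By Berestovskii's theorem, the Euclidean cone $Z$ over $\Sigma$ is a Hadamard space (see \cite{BH} for these results).

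\smallskip\noindent\emph{Sectors.}
A sector at the apex is an injective local geodesic in $\Sigma$. Once it leaves $\Gamma$ for a triangle, it cannot return. So it lies in $\Gamma$, except for end pieces of length at most $\pi/2$ each. In $\Gamma$ it meets some $v_j$ in every stretch of length $3\pi/4$. Let $v_i$ be the first such point. Any $v_j$ met at least $\pi$ later is at distance at least $\pi$ from $v_i$. This forces $|i-j|\leq2$, so there are at most four such points. The angle is therefore at most $\pi+\frac{3\pi}4+\pi+5\cdot\frac{3\pi}4<7\pi$.

Every other tangent cone is the product of $\R$ with the cone over a link of $\Sigma$. The components of these links are points, arcs of length at most $\pi$, or circles of length $2\pi$. So Lemma \ref{lem:product} bounds the angles there by $2\pi$.

\smallskip\noindent\emph{Convex sets.}
Measure the polar angle in $\Delta_j$ at $v_j$, starting from the direction of $a_{j-1}$. For $\varphi\in[0,\pi]$, let $\Delta_j(\varphi)$ consist of $v_j$ and the points with polar angle at least $\varphi$. This is a convex subset of $\Delta_j$ containing $v_j$ and $a_j$. Let $A(j,\varphi)$ be the union of $\Delta_j(\varphi)$, all $\Delta_i$ with $i>j$, and all bridges whose two indices are at least $j$.

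Consider a shortest path of length less than $\pi$ between points of $A(j,\varphi)$. An excursion outside $A(j,0)$ would contain a whole bridge to some $v_i$ with $i<j$ and a further piece of length at least $\pi/4$, which is too long. So the path stays in $A(j,0)$. Its pieces in $\Delta_j$ end at $v_j$, at $a_j$ or at its own endpoints, so they stay in $\Delta_j(\varphi)$. Hence the cones $K(j,\varphi)$ over the sets $A(j,\varphi)$ are closed and convex. They decrease in lexicographic order, and their intersection is the apex.

\smallskip\noindent\emph{Projections.}
In the octant over $\Delta_j$, use cylindrical coordinates $(h,s,\varphi)$ about the ray over $v_j$, where $h$ is the height and $s$ is the distance from that ray. Start at the point $ra_{j-1}=(r/\sqrt2,r/\sqrt2,0)$. Fix $N\geq3$ and project successively onto $K(j,l\pi/N)$ for $l=1,\dots,N$.

Within the octant, each projection keeps $h$, multiplies $s$ by $\cos(\pi/N)$, and increases $\varphi$ by $\pi/N$. The resulting point has $0<s<h$, so it has a neighborhood in $Z$ contained in the octant. It is thus a local minimizer of the distance on the convex set $K(j,l\pi/N)$, and hence it is also the projection in $Z$. After $N$ steps the direction lies between $v_j$ and $a_j$, and the nearest point of $A(j+1,0)$ to it is $a_j$. One further projection, onto $K(j+1,0)$, therefore gives the point
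\[
\tfrac12\left(1+\cos^N(\pi/N)\right)r\,a_j.
\]

The factor in front of $r$ tends to $1$ as $N\to\infty$. Starting at $p_0=a_0$ and choosing $N=N_j$ large enough, we obtain a sequence of nested projections which passes through points $r_ja_j$ with $r_j\geq1/2$ for all $j$. These points make pairwise angles at least $\pi/2$, so their distances are at least $1/\sqrt2>1/4$. Lemma \ref{lem:simulate} now gives the function and a sequence which is not Cauchy.
\end{proof}

\begin{remark}
In Theorem \ref{thm:main}(ii), suppose also that $f$ is lsc and $c_k\geq c>0$. Passing to the limit in $f(x^{k+1})\leq f(y)+d^2(x^k,y)/(2c)$ shows that the limit of $(x^k)$ is a fixed point of $\Prox_{cf}$. It is then a minimizer if $f$ is convex, but for general quasiconvex $f$ it need not be one. Gradient curves of convex lsc functions are descent curves by the evolution variational inequality \cite{Bac14}. So under (i) they have finite length as well whenever there is a minimizer. In orthant spaces with bounded sector angles, Proposition \ref{prop:cone} makes these length bounds linear in $b$.
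\end{remark}

\begin{remark}
Condition (i) holds if the vertex degrees are bounded, since the points $\sigma(0),\sigma(\pi),\dots$ of a sector are $\pi$-separated. It also holds in many complexes which are not locally finite. A sector lies over one component of a link graph, and joins of graphs correspond to products of orthant spaces. By Lemmas \ref{lem:product} and \ref{lem:closed}, (i) therefore holds whenever all finite induced subgraphs of the link graphs can be built from graphs of bounded size by joins and disjoint unions. Likewise, the equivalent properties of Theorem \ref{thm:main} pass to finite products of cube complexes.
\end{remark}

\begin{remark}
An induced path with $l$ edges in a link graph gives a sector of angle $l\pi/2$. In dimension two, the vertices on a sector conversely form an induced path, so (i) says that induced paths in the link graphs have bounded length. This description fails in dimension four.

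Let $G$ have the vertices $(i,a)\in\N\times\{0,1\}$, and let all pairs of distinct vertices be adjacent with the following exceptions. For $j\geq i+2$, the vertex $(i,a)$ is not adjacent to $(j,1-a)$ if $i$ is odd and $j$ is even, and it is not adjacent to $(j,a)$ otherwise. The parity of $i$ and the value of $a$ split $G$ into four independent sets. Between any two of them the neighborhoods are nested. So an induced matching has at most $6$ edges, and an induced path has at most $18$.

Let $y_i$ be the unit vector with equal coordinates on the block $\{i\}\times\{0,1\}$, and let $\sigma$ run at unit speed through the quarter circles from $y_i$ to $y_{i+1}$. Take $x=\sigma(s)$ and $y=\sigma(t)$ with $t\geq s+\pi$. The block masses of the probability vectors $(x_v^2)$ and $(y_w^2)$ can be coupled using only blocks whose indices differ by at least two. The non-edges between two such blocks form a perfect matching, so there is a coupling $(\mu_{vw})$ of these vectors supported on non-edges. As in the geodesic criterion of Owen and Provan \cite{OP}, this forces $\angle(x,y)=\pi$: the map
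\[
u\mapsto\big(\sqrt{\mu_{vw}}\,(u_v/x_v-u_w/y_w)\big)_{v\in\supp x,\,w\in\supp y}
\]
is $1$-Lipschitz on every orthant and sends $x$ and $y$ to opposite unit vectors. By the triangle inequality, $\sigma$ is then a sector of infinite angle. So strong convergence fails in $\mathrm{St}(G)$ by \eqref{eq:far}.
\end{remark}

\begin{remark}
For a single complex, strong convergence without uniform bounds is strictly weaker than (i). By compactness it holds in every locally finite complex, and such a complex can have unbounded sector angles. A sector of infinite angle always destroys it. We do not decide whether the absence of such a sector is sufficient for it in cube complexes of every finite dimension.
\end{remark}

\end{document}
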